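\documentclass[10pt]{scrartcl}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\qed}{\hspace*{\fill} $\blacksquare$}
\newcommand{\proof}{\noindent Proof:\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pty}{\operatorname{par}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1 \Bigr\rVert}
\newcommand{\inner}[1]{\langle #1 \rangle}
\renewcommand{\S}[1]{\mathcal{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}

\title{Limits of Graph Fusion: A Worst-Case Lower Bound of $2-k/n$ for Approximating the Sample Mean}
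\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Majorize-Minimize-Mean (MMM) Algorithm and its competitors approximate the sample mean of $n$ graphs by aligning graphs and averaging them. We ask how close such methods can get. A $k$-fusion algorithm starts at a sample graph, forms arbitrary linear combinations, and computes exact multiple alignments of up to $k$ graphs, one of which is a non-zero reference. For $2\le k<n$ and $\varepsilon>0$, we construct $n$ undirected weighted graphs, of very large order, on which every output of every $k$-fusion algorithm has a sum of squared distances at least $2-k/n-\varepsilon$ times the minimum. This holds for any number of steps and any way of breaking ties. A refined lower bound and an upper bound determine the best attainable worst-case relative error up to a factor $1-1/n$. In particular, for $k=o(n)$, fusion cannot asymptotically improve on the factor $2$ of the medoid. For the MMM-Algorithm started at a sample graph, the lower bound persists on an open set of samples.
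\end{abstract}

\tableofcontents

\section{Introduction}

The mean of many numbers can be assembled from means of two. This fact underlies incremental, hierarchical, and stochastic ways of averaging. It suggests a recipe for other kinds of data: find out how to interpolate between two objects, and repeat.

Many algorithms for the sample mean of graphs follow this recipe. A sample mean of graphs $X_1,\ldots,X_n$ is a minimizer of the sample Fr\'echet function
\[
F_n(Z)=\sum_{i=1}^n \delta^2(X_i,Z),
\]
where $\delta$ is the Euclidean distance between adjacency matrices under the best matching of nodes. Two graphs are \emph{fused} by matching their nodes and averaging their attributes. Jain \cite{Jain2015} shows that every sample mean is an average of suitably aligned sample graphs, uses this condition to unify the fusion-based mean algorithms, and derives the Majorize-Minimize-Mean (MMM) Algorithm from it. In his experiments, MMM outperforms five other fusion methods and the medoid, that is, the best of the sample graphs. He also points to initialization as a source of further gains.

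These findings raise three questions about fusion as a whole:
\begin{enumerate}
\itemsep0em
\item[(Q1)] Can a sample mean always be approached by fusing sufficiently often?
\item[(Q2)] If not, by how much can fusion improve on the medoid in the worst case?
\item[(Q3)] What is gained by aligning $k$ graphs at a time instead of two?
\end{enumerate}
Computational hardness does not settle these questions, because a single graph matching is already NP-hard and we place no limit on the number of steps. A poor local minimum of one algorithm does not settle them either, because another order of fusion or another starting point might avoid it.

This paper answers (Q1) in the negative and answers (Q2) and (Q3) up to an additive term $1/n$. There are three contributions:
\begin{enumerate}
\item \emph{Geometry}: For $2\le k<n$, we construct a closed, geodesically convex set of graphs that contains all means of up to $k$ of its elements, but no mean of a certain sample of $n$ of its elements. No algorithm that starts at a sample graph and fuses at most $k$ graphs at a time can leave this set.
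\item \emph{Approximation}: The best worst-case ratio $\rho(n,k)$ attainable by such algorithms, over graphs of all orders, satisfies
\[
2-\frac kn\;\le\;1+\Bigl(1-\frac1n\Bigr)\beta\;\le\;\rho(n,k)\;\le\;1+\beta
\]
for an explicit number $\beta=\beta(n,k)$. The medoid has ratio at most $2$. Even unlimited access to exact means of $n/2$ graphs leaves a ratio that tends to $3/2$.
\item \emph{Statistics}: For fixed $k$, no such algorithm estimates the population mean consistently in all graph spaces. For MMM started at a sample graph, the lower bound on the ratio also survives small perturbations of the sample.
\end{enumerate}

Section \ref{sec:background} fixes the notation. Section \ref{sec:results} defines fusion algorithms and states the results. Section \ref{sec:conclusion} discusses their scope and what remains open. The longer proofs are collected in the Appendix.

\subsection{Related Work}

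\paragraph*{Theory.}
Jiang et al.~\cite{Jiang2001} initiated the study of central graphs as minimizers of sums of distances. Existence, consistency, and uniqueness of the mean under $\delta$ are treated in \cite{Jain2015,JainGeo,Kolaczyk2020}. For quotients of Euclidean space by finite groups, Mixon, Needham, and Willey \cite{Mixon2026} prove that the sample mean is generically unique and NP-hard to compute, and they certify optimality by pairwise alignment and by a semidefinite relaxation.

In complete spaces of non-positive curvature in the CAT(0) sense, the answer to (Q1) is positive: the mean lies in the closed convex hull of the data, and repeated two-point averaging of random observations converges to it \cite{Sturm2003}. Graph spaces have non-negative curvature instead. Under a lower curvature bound, Paris \cite{Paris2020} proves Jensen's inequality for real-valued convex functions that are locally Lipschitz at the mean. Our example shows that the corresponding statement for convex sets fails in graph spaces, and quantifies the failure.

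\paragraph*{Algorithms.}
The iteration behind MMM is also known as the max-max algorithm \cite{Devilliers2017} and as Align All and Compute \cite{Calissano2024}. The closest approximation results that we know of concern discrete Wasserstein barycenters. Borgwardt \cite{Borgwardt2017} and von Lindheim \cite{Lindheim2022a,Lindheim2022b} prove ratio $2$ for several algorithms and give examples on which particular algorithms are tight or nearly so. Smaller ratios are possible there by linear programming over candidate supports \cite{Wang2025}. For multiple sequence alignment, Gusfield \cite{Gusfield1993} obtains ratio $2-2/n$ from a star of pairwise alignments, and Bafna, Lawler, and Pevzner \cite{Bafna1997} obtain $2-k/n$ from stars of $k$-fold alignments. Their guarantees use the triangle inequality, which squared distances violate. All these results analyze specific algorithms. We are not aware of an earlier lower bound that covers arbitrarily long adaptive sequences of alignments and averages.

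\paragraph*{Techniques.}
Our upper bound uses the stars of \cite{Bafna1997} together with a duality argument. For $k=2$, that argument is of the kind found in Kostant-type convexity theorems \cite{Mendes}. The lower bound borrows the pattern of integrality gap constructions \cite{Charikar2009}, in which local distributions imitate a solution that does not exist globally. Its parity constraints follow Construction A for lattices \cite{Conway1999}. Encoding a finite group in a graph goes back to Frucht \cite{Frucht1939}. We need a quantitative version that controls every node permutation on a whole linear space of graphs.

\section{Graph Spaces and Multiple Alignments}\label{sec:background}

We work in the graph edit kernel spaces of \cite{Jain2015,JainGeo}.

\paragraph*{Graphs.}
Fix an order $N$ and an attribute dimension $d$. Let $\S{X}$ be the Euclidean space of $N\times N$ matrices with entries in $\R^d$. A node permutation $\pi$ acts on $\S{X}$ by permuting rows and columns simultaneously. A \emph{graph} $X$ is an orbit of this action, and each matrix $\vec X\in X$ is a \emph{representation} of $X$. The distance between graphs is
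\[
\delta(X,Y)=\min_\pi \norm{\vec X-\pi\vec Y}.
\]
An \emph{undirected weighted graph} has $d=1$ and is represented by a symmetric matrix with zero diagonal. Weights may have either sign.

\paragraph*{Multiple Alignments.}
Matrices $\vec Y_1,\ldots,\vec Y_m$ are \emph{jointly aligned} if
\[
\norm{\vec Y_1+\cdots+\vec Y_m}\ge\norm{\pi_1\vec Y_1+\cdots+\pi_m\vec Y_m}
\]
for all permutations $\pi_1,\ldots,\pi_m$. Equivalently, they minimize the sum of pairwise squared distances among all representations of the same graphs. For $m=2$, this is an optimal graph matching.

\paragraph*{Sample Means.}
The minimum of $F_n$ is the \emph{sample variation} $V_n$. For matrices $\vec Y_1,\ldots,\vec Y_m$ with average $\bar{\vec Y}$ and any $\vec Z$, we have
\begin{equation}\label{eq:variance}
\sum_{i=1}^m\norm{\vec Y_i-\vec Z}^2=\sum_{i=1}^m\norm{\vec Y_i}^2-\frac1m\Norm{\sum_{i=1}^m\vec Y_i}^2+m\norm{\vec Z-\bar{\vec Y}}^2 .
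\end{equation}
Minimizing over $\vec Z$ and over the representations recovers a known fact \cite{Jain2015}: the sample means are exactly the graphs represented by averages of jointly aligned representations of the sample.

\paragraph*{The Medoid.}
Let $\vec X_1,\ldots,\vec X_n$ be jointly aligned with average $\vec M$. Some $i$ satisfies $n\norm{\vec X_i-\vec M}^2\le V_n$. Then \eqref{eq:variance} gives the standard bound $F_n(X_i)\le 2V_n$.

\section{Limits of Fusion}\label{sec:results}

We first describe a class of algorithms, then bound its performance from below and from above, and finally turn to statistical consequences.

\subsection{Fusion Algorithms}

The following definition restricts only the way in which new matrices are produced.

\begin{definition}\label{def:fusion}
Let $k\ge2$. A \emph{$k$-fusion algorithm} maintains a pool of matrices, which initially consists of one representation of one sample graph. It performs finitely many steps of two kinds:
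\begin{enumerate}
\item \emph{Combination:} Add a linear combination of pool matrices to the pool.
\item \emph{Alignment:} Choose a non-zero pool matrix $\vec R$, called the reference, and $m\le k-1$ graphs, each of which is a sample graph or is represented in the pool. Add representations $\vec Y_1,\ldots,\vec Y_m$ of these graphs such that $\vec R,\vec Y_1,\ldots,\vec Y_m$ are jointly aligned.
\end{enumerate}
The output is a graph represented in the pool.
\end{definition}

The steps may be chosen adaptively, at random, and with unlimited side computation. We exclude the zero reference because every matrix is optimally aligned to it. Apart from this degenerate case, Definition \ref{def:fusion} covers the following:
\begin{enumerate}
\item For $k=2$, it covers all seven algorithms compared in \cite{Jain2015} when they start at a sample graph: MMM, the stochastic generalized gradient method, the batch and incremental arithmetic means, greedy neighbor joining, progressive alignment, and the medoid. For example, one iteration of MMM aligns each sample graph to the current solution and then averages. These are $n$ alignments and one combination.
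\item It covers restarts at other sample graphs, the use of one method to initialize another, and arbitrary step sizes, momentum, and extrapolation.
\item For general $k$, it covers exact weighted means of any $k$ graphs produced so far.
\end{enumerate}

\subsection{A Lower Bound}

The main result is a set of graphs that traps every fusion algorithm. For $2\le k<n$, write $n-1=q(k-1)+s$ with $0\le s<k-1$, and put
\[
B=q(k-1)^2+s^2,\qquad \beta=\beta(n,k)=1-\frac{B}{(n-1)^2}.
\]
By convexity, $B$ is the largest sum of squares of integers in $[0,k-1]$ whose sum is at most $n-1$. From $B\le(k-1)(n-1)$ we obtain $1+(1-1/n)\beta\ge2-k/n$.

\begin{theorem}\label{thm:lower}
Let $2\le k<n$ and $\varepsilon>0$. For some order $N$, there are a closed set $\S{K}$ of undirected weighted graphs and a sample $X_1,\ldots,X_n\in\S{K}$ with $V_n>0$ such that:
\begin{enumerate}
\item $\S{K}$ contains every shortest path between two of its elements and every sample mean of at most $k$ of its elements.
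\item On a sample of any size from $\S{K}$, every output of every $k$-fusion algorithm lies in $\S{K}$, however ties between alignments are broken.
\item Every $M\in\S{K}$ satisfies
\begin{equation}\label{eq:lower}
F_n(M)\ge\Bigl(1+\Bigl(1-\frac1n\Bigr)\beta-\varepsilon\Bigr)V_n\ge\Bigl(2-\frac kn-\varepsilon\Bigr)V_n .
\end{equation}
\end{enumerate}
\end{theorem}

\proof Sections \ref{app:group}--\ref{app:lower}. \qed

\bigskip

The construction uses a group $G$ of node permutations and a subgroup $H$. Permutations from $G$ bring all $n$ sample graphs close together at once. The subgroup $H$ preserves a linear space of matrices, and on any $k$ non-zero matrices of this space it does strictly better than all other permutations. Every alignment step therefore chooses from $H$. But $H$ can bring at most $k(n-1)/2$ pairs of sample graphs close together at the same time. All other pairs remain at about twice the squared distance or more.

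Two special cases are worth noting. For $k=2$, already three graphs can have all their sample means outside their closed geodesic convex hull. For $k=n-1$, the mean of $n$ graphs cannot in general be obtained, even in the limit, by iterating means of fewer graphs.

\subsection{An Upper Bound}

The next result shows that no example can be much worse.

\begin{theorem}\label{thm:upper}
Let $2\le k<n$. For every sample of $n$ graphs of order $N$ with attributes in $\R^d$, there is a $k$-fusion algorithm that uses at most $n+dN^2$ alignment steps and returns a graph $M$ with
\[
F_n(M)\le(1+\beta)V_n,
\]
however ties between alignments are broken.
\end{theorem}

\proof Section \ref{app:upper}. \qed

\bigskip

Theorem \ref{thm:upper} describes what fusion can reach. We do not claim that the steps can be selected efficiently.

For a sample with $V_n>0$, consider the infimum of $F_n(M)/V_n$ over all possible outputs $M$ of $k$-fusion algorithms. Let $\rho(n,k)$ be the supremum of this quantity over all $N$, all $d$, and all such samples of size $n$.

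\begin{corollary}\label{cor:ratio}
For $2\le k<n$, we have $(1-1/n)\beta\le\rho(n,k)-1\le\beta$. If $n\to\infty$ and $k/n\to\alpha$, then $\rho(n,k)\to2$ for $\alpha=0$, and
\[
\rho(n,k)\to 2-\lfloor1/\alpha\rfloor\alpha^2-\bigl(1-\lfloor1/\alpha\rfloor\alpha\bigr)^2\qquad\text{for }0<\alpha\le1 .
\]
\end{corollary}

\proof The inequalities follow from Theorems \ref{thm:lower} and \ref{thm:upper}. We have $\beta=1-f(a)$ with $a=(k-1)/(n-1)$ and $f(a)=\lfloor1/a\rfloor a^2+(1-\lfloor1/a\rfloor a)^2$. The function $f$ is continuous on $(0,1]$ and satisfies $0\le f(a)\le a$. \qed

\bigskip

Thus, a guaranteed ratio of $1+\varepsilon$ requires $k\ge(1-\varepsilon)n$, that is, an exact alignment of almost as many graphs as the sample contains.

\subsection{Inconsistency and Stability}

Exact sample means are strongly consistent estimators of the population mean set \cite{Jain2015}. This property does not carry over to fusion. For a distribution $Q$ on graphs, let $F(Z)=\int\delta^2(X,Z)\,dQ(X)$ and $V_Q=\min F$.

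\begin{corollary}\label{cor:population}
For every $k\ge2$ and $\varepsilon>0$, there is a finitely supported distribution $Q$ on undirected weighted graphs with $V_Q>0$ and the following property. On samples of any size from $Q$, every output $M$ of every $k$-fusion algorithm satisfies $F(M)\ge(2-\varepsilon)V_Q$.
\end{corollary}

\proof Apply Theorem \ref{thm:lower} with $\varepsilon/2$ and some $n>\max(k,2k/\varepsilon)$. Let $Q$ be uniform on the resulting sample. Then $F=F_n/n$, and all outputs lie in $\S{K}$. \qed

\bigskip

The graphs of Theorem \ref{thm:lower} are highly symmetric, whereas almost all graphs are asymmetric \cite{Jain2015}. For algorithms that only average, the lower bound does not depend on exact symmetry.

\begin{theorem}\label{thm:stable}
Let $2\le k<n$, $\varepsilon>0$, and $0<\lambda\le1/2$. For $d=1$ and some order $N$, there is a non-empty open set of samples of size $n$ with $V_n>0$ on which the following holds. If a $k$-fusion algorithm forms only convex combinations and aligns only matrices of norm at least $\lambda$, then its output satisfies \eqref{eq:lower}. On these samples, the MMM-Algorithm started at any sample graph meets both conditions.
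\end{theorem}

\proof Section \ref{app:stable}. \qed

\bigskip

The open set does not depend on the number of steps.

\section{Conclusion}\label{sec:conclusion}

Every sample mean of graphs is an average of aligned sample graphs, but optimal alignments of smaller groups need not lead to it. For large samples and $k=o(n)$, the worst-case ratio of the best $k$-fusion algorithm tends to the factor $2$ that the medoid already guarantees. More iterations, better step sizes, and initializations built by fusion cannot change this.

The results have three limitations. First, the order of our graphs is very large, and we have not tried to reduce it. The results therefore do not conflict with the good performance of MMM on small graphs, and the dependence of the ratio on $N$ is open. Second, the two bounds on $\rho(n,k)$ differ by $\beta/n$. In the smallest case, they give $4/3\le\rho(3,2)\le3/2$. Third, the lower bound does not apply to methods that use suboptimal alignments, references not obtained by fusion, or relaxations of the whole problem such as those in \cite{Mixon2026}. A better guarantee requires some such operation outside Definition \ref{def:fusion}.

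\appendix

\section{Proofs}

Section \ref{app:group} constructs the example for a finite group acting on a Euclidean space. Section \ref{app:embed} transfers it to graphs. Throughout, $2\le k<n$ are fixed, and the norm of a linear map is its operator norm.

\subsection{A Finite Group and a Sample}\label{app:group}

Fix an even integer $p\ge4$, put $\theta=\pi/p$ and $c=\cos\theta$, and fix $0<r<c$.

\paragraph*{The Groups.}
Let $\varrho$ be the rotation of $\R^2$ by $\theta$, and let $\varsigma=\operatorname{diag}(1,-1)$. They generate a dihedral group $D$. The parity map $\pty(\varrho^a\varsigma^b)=a\bmod2$ is a homomorphism from $D$ to $\F_2$. Its kernel $D_0$ contains $\varrho^p=-\Id$. It also contains $\Id,\varrho^2,\varsigma,\varrho^2\varsigma$, which span all real $2\times2$ matrices.

Write $|T|$ for the number of non-zero coordinates of a binary vector $T$, and $e_1,\ldots,e_n$ for the standard basis of $\F_2^n$. Let $\S{L}$ be the set of all subspaces of $\F_2^n$ that have dimension at most $k-1$ and consist of vectors with $|T|$ even. Put $I=\S{L}\times\{1,\ldots,n\}$. For $g\in D^I$, the vector $\pty(g)\in\F_2^I$ splits into parts $\pty_L(g)\in\F_2^n$, one for each $L\in\S{L}$. Define
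\[
G=\{g\in D^I:\ \pty_L(g)\in L\text{ for all }L\in\S{L}\},\qquad
\tau(g)=\sum_{L\in\S{L}}\pty_L(g),\qquad H=\ker\tau .
\]
Here $\tau$ is a homomorphism on $G$. Its image consists of all $T$ with $|T|$ even, because each such $T$ spans a member of $\S{L}$.

\paragraph*{The Spaces.}
An element $g\in G$ acts on $(\R^2)^{\otimes I}$ by the tensor product $\hat g$ of its entries. A vector $T\in\F_2^n$ acts on $(\R^2)^{\otimes n}$ by the map $\varsigma_T$ that applies $\varsigma$ to the factors in the support of $T$. Let $u=(\cos\varphi,\sin\varphi)^{\otimes n}$ with $\cos2\varphi=r$. Then
\[
\inner{\varsigma_Tu,\varsigma_{T'}u}=r^{|T+T'|}.
\]
We let $g\in G$ act on $\V=(\R^2)^{\otimes I}\otimes(\R^2)^{\otimes n}$ by the orthogonal map $\hat g\otimes\varsigma_{\tau(g)}$. The subspace $\W=(\R^2)^{\otimes I}\otimes u$ is invariant under $H$. Since $D_0^I\subseteq H$, the elements of $H$ span all linear maps of $\W$, and one of them acts as $-\Id$.

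For $z=(z_1,\ldots,z_m)\in\W^m$, define
\[
\mu(z)=\max_{h_1,\ldots,h_m\in H}\Norm{\sum_{i=1}^m h_iz_i}^2 .
\]
For a set $C$ of indices, $z_C$ denotes the corresponding subtuple. The first lemma says that splitting a tuple always incurs a loss.

\begin{lemma}\label{lem:split}
There is $\gamma>0$ such that for all $m\le k$, all $z\in\W^m$, and every equivalence relation $\sim$ on $\{1,\ldots,m\}$ with classes $C$,
\[
\sum_C\mu(z_C)\le\mu(z)-\gamma\sum_{i<j,\ i\not\sim j}\norm{z_i}\norm{z_j}.
\]
\end{lemma}

\proof For unit vectors $x,y\in\W$, the set $Hx$ spans $\W$ and is symmetric about $0$. Hence $\max_h\inner{hx,y}>0$. By compactness, this maximum is at least some $\gamma_0>0$ independent of $x$ and $y$.

Let $C,C'$ be disjoint index sets. Take optimal sums for $z_C$ and $z_{C'}$, and apply a suitable element of $H$ to the first. This gives
\[
\mu(z_{C\cup C'})\ge\mu(z_C)+\mu(z_{C'})+2\gamma_0\sqrt{\mu(z_C)\mu(z_{C'})}.
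\]
In particular, $\mu$ is superadditive and $\mu(z_C)\ge\norm{z_i}^2$ for $i\in C$. Given $i\not\sim j$, merge their classes first and then all others. We obtain $\mu(z)\ge\sum_C\mu(z_C)+2\gamma_0\norm{z_i}\norm{z_j}$. There are fewer than $k^2$ pairs, so $\gamma=2\gamma_0/k^2$ suffices. \qed

\bigskip

The second lemma says that $H$ beats $G$ on any $k$ vectors of $\W$. Put $\eta=\gamma(1-r/c)$, so that $0<\eta<\gamma$.

\begin{lemma}\label{lem:local}
For all $m\le k$, all $z\in\W^m$, and all $g_1,\ldots,g_m\in G$,
\[
\Norm{\sum_{i=1}^m g_iz_i}^2\le\mu(z)-\eta\sum_{i<j,\ g_i^{-1}g_j\notin H}\norm{z_i}\norm{z_j}.
\]
\end{lemma}

\proof Write $z_i=w_i\otimes u$ and $T_i=\tau(g_i)$. Multiplying all $g_i$ from the left by $g_1^{-1}$ changes neither side, so we may assume $T_1=0$. Then $L=\operatorname{span}(T_2,\ldots,T_m)$ belongs to $\S{L}$.

Choose independent uniform signs $\sigma_1,\ldots,\sigma_n\in\{\pm1\}$. Let $b_i\in D^I$ have entry $\varrho^{\sigma_t}$ at position $(L,t)$ for each $t$ in the support of $T_i$, and the identity elsewhere. Then $b_i\in G$ and $\tau(b_i)=T_i$. Hence $h_i=b_ig_i\in H$. The element $b_i^{-1}b_j$ has $|T_i+T_j|$ non-trivial entries, which are independent and uniform on $\{\varrho,\varrho^{-1}\}$. Since $(\varrho+\varrho^{-1})/2=c\,\Id$, we find
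\[
\E\inner{h_iz_i,h_jz_j}=c^{|T_i+T_j|}\inner{\hat g_iw_i,\hat g_jw_j},
\qquad\text{whereas}\qquad
\inner{g_iz_i,g_jz_j}=r^{|T_i+T_j|}\inner{\hat g_iw_i,\hat g_jw_j}.
\]

Independently of the signs, choose a random set $J\subseteq\{1,\ldots,n\}$ by including each element independently with probability $1-r/c$. Put $i\sim j$ if $T_i$ and $T_j$ agree on $J$. This has probability $(r/c)^{|T_i+T_j|}$. Expanding the squares therefore gives
\[
\Norm{\sum_i g_iz_i}^2=\E\sum_C\Norm{\sum_{i\in C}h_iz_i}^2\le\E\sum_C\mu(z_C),
\]
where $C$ runs through the classes of $\sim$. If $g_i^{-1}g_j\notin H$, then $T_i\ne T_j$, and $i\not\sim j$ has probability at least $1-r/c$. Lemma \ref{lem:split} completes the proof. \qed

\paragraph*{The Sample.}
Let $v=(1,0)^{\otimes I}$. For $i=1,\ldots,n$, choose $a_i\in G$ with $\tau(a_i)=e_1+e_i$ and define the unit vector
\[
x_i=\hat a_iv\otimes u\in\W .
\]
The third lemma says that $G$ beats $H$ on the whole sample when $r$ is close to $c$.

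\begin{lemma}\label{lem:global}
We have $\inner{a_i^{-1}x_i,a_j^{-1}x_j}=r^2$ for $i\ne j$, and
\[
n-\frac1n\,\mu(x_1,\ldots,x_n)\ge(n-1)(1-c^2)\Bigl(1+\Bigl(1-\frac1n\Bigr)\beta c^2\Bigr).
\]
\end{lemma}

\proof The first claim follows from $a_i^{-1}x_i=v\otimes\varsigma_{e_1+e_i}u$.

For the second claim, let $h_1,\ldots,h_n\in H$ and put $y_i=\pty(h_ia_i)\in\F_2^I$. The inner product $\inner{h_ix_i,h_jx_j}$ is a product of factors $\cos(a\theta)$, one for each entry $\varrho^a\varsigma^b$ of $(h_ia_i)^{-1}h_ja_j$. Since $p$ is even, $|\cos(a\theta)|\le c$ for odd $a$. Thus
\[
\inner{h_ix_i,h_jx_j}\le c^{|y_i+y_j|}.
\]
For $i\ne j$, each part of $y_i+y_j$ has an even number of non-zero coordinates, and the parts sum to $e_i+e_j$. There are two possibilities. Either $|y_i+y_j|\ge4$, or exactly one part is non-zero and equals $e_i+e_j$. In the second case, join $i$ and $j$ by an edge, and color the edge with the index $L$ of that part. Note that $e_i+e_j\in L$. We bound the number of edges of this auxiliary graph on $\{1,\ldots,n\}$.

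Every cycle has a single color. Indeed, the vectors $y_i+y_j$ sum to zero along a cycle. Looking at part $L$, we see that the edges of color $L$ on the cycle meet every vertex an even number of times. So they form either the empty set or the whole cycle.

Now decompose the auxiliary graph into its blocks, that is, its bridges and its maximal $2$-connected subgraphs. Any two edges of a block lie on a common cycle, so a block has a single color $L$. If it has $t+1$ vertices, the vectors $e_i+e_j$ along a spanning tree are $t$ linearly independent elements of $L$. Hence $t\le k-1$. The numbers $t$ sum to at most $n-1$ over all blocks, because these spanning trees together form a forest. Twice the number of edges is therefore at most $\sum t(t+1)\le B+n-1$.

Adjacent pairs have inner product at most $c^2$, and all other pairs at most $c^4$. Since $n(n-1)-(B+n-1)=\beta(n-1)^2$, we obtain
\[
\Norm{\sum_i h_ix_i}^2\le n+n(n-1)c^2-\beta(n-1)^2c^2(1-c^2).
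\]
Rearranging proves the claim. \qed

\subsection{From Groups to Weighted Graphs}\label{app:embed}

In a graph space, all $N!$ node permutations compete in an alignment. We must show that the additional permutations do not help.

Take the node set $\Omega=G\times\{1,\ldots,\ell\}$ of size $N=|G|\ell$. For a node $\omega=(f,a)$, we write $\bar\omega=f$ and call $a$ its \emph{layer}. The free action $g(f,a)=(gf,a)$ identifies $G$ with a group of node permutations. For any permutation $\pi$ of $\Omega$, let $p_g(\pi)$ be the fraction of nodes $\omega$ with $\pi\omega=g\omega$. These fractions sum to at most $1$. Define a linear map of $\V$ and two numbers by
\[
\Gamma(\pi)=\sum_{g\in G}p_g(\pi)^2\,g,\qquad
\Delta(\pi)=1-\max_{g\in G}p_g(\pi),\qquad
\Delta_H(\pi)=1-\sum_{h\in H}p_h(\pi)^2 .
\]
From $\Delta_H(\pi)\ge1-\max_{h\in H}p_h(\pi)$ we obtain
\begin{equation}\label{eq:defect}
\Delta_H(\pi)\ge\Delta(\pi)\quad\text{for all }\pi,\qquad \Delta_H(\pi)\ge1/N\quad\text{for }\pi\notin H.
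\end{equation}
The next lemma holds for every orthogonal action of a finite group $G$ on a Euclidean space $\V$.

\begin{lemma}\label{lem:embed}
Let $\zeta>0$. For all sufficiently large $\ell$, there is a linear isometry $\Phi$ from $\V$ into the real symmetric $N\times N$ matrices with zero diagonal such that $\Phi g=g\Phi$ for all $g\in G$ and
\[
\norm{\Phi^{\mathsf T}\pi\Phi-\Gamma(\pi)}\le\zeta\,\Delta(\pi)
\]
for all permutations $\pi$ of $\Omega$.
\end{lemma}

\proof Constants in this proof may depend on $G$, $\V$, and $\zeta$, but not on $\ell$ or $\pi$. Put $\zeta'=\min(1,\zeta/16)$.

\medskip\noindent
\emph{Step 1 -- A random map.} Fix an orthonormal basis of $\V$. Consider the unordered pairs of nodes from different layers. For each $G$-orbit of such pairs, independently draw a vector $\xi\in\V$ whose coordinates are independent uniform signs. If $\omega$ lies in a lower layer than $\omega'$, put
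\[
\psi(\omega,\omega')=\psi(\omega',\omega)=\bar\omega\,\xi,
\]
where $\xi$ belongs to the orbit of $\{\omega,\omega'\}$. For nodes in the same layer, put $\psi(\omega,\omega')=0$. Then $\psi(g\omega,g\omega')=g\psi(\omega,\omega')$.

Let $\Psi x$ be the matrix with entries $\inner{\psi(\omega,\omega'),x}/N$. It is symmetric with zero diagonal, and $\Psi g=g\Psi$. Moreover,
\[
A(\pi):=\Psi^{\mathsf T}\pi\Psi=\frac1{N^2}\sum_{\omega,\omega'}A_\pi(\omega,\omega'),
\qquad A_\pi(\omega,\omega')=\psi(\pi\omega,\pi\omega')\,\psi(\omega,\omega')^{\mathsf T}.
\]
Similarly, $\Gamma(\pi)=N^{-2}\sum_{\omega,\omega'}\Gamma_\pi(\omega,\omega')$, where $\Gamma_\pi(\omega,\omega')=g$ if $(\pi\omega,\pi\omega')=(g\omega,g\omega')$, and $\Gamma_\pi(\omega,\omega')=0$ if there is no such $g\in G$.

\medskip\noindent
\emph{Step 2 -- Expectation.} Let $\omega,\omega'$ lie in different layers. Then $\E A_\pi(\omega,\omega')$ equals $g$ if $\{\pi\omega,\pi\omega'\}=\{g\omega,g\omega'\}$, and vanishes if there is no such $g$. Thus $\E A_\pi(\omega,\omega')=\Gamma_\pi(\omega,\omega')$ unless the two nodes share a layer, or $\pi$ maps each of them into the layer of the other. Every node belongs to at most $4|G|$ ordered pairs of these exceptional kinds. For each such pair, the difference has norm at most $1$.

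Given $\pi$, choose $g_0\in G$ that maximizes $p_g(\pi)$. Then $\pi$ and $g_0$ differ on $t=N\Delta(\pi)$ nodes. Only the at most $2tN$ ordered pairs that contain one of these nodes contribute to $A(\pi)-A(g_0)$ and to $\Gamma(\pi)-\Gamma(g_0)$. Since $\Gamma(g_0)=g_0$, it follows that
\begin{equation}\label{eq:mean}
\norm{\Gamma(\pi)-g_0}\le4\Delta(\pi),\qquad
\norm{\E[A(\pi)-A(g_0)]-(\Gamma(\pi)-g_0)}\le\frac{8|G|}{N}\,\Delta(\pi).
\end{equation}

\medskip\noindent
\emph{Step 3 -- Concentration.} We use McDiarmid's inequality \cite{McDiarmid1989}: if a function of $m$ independent variables changes by at most $b$ when one variable is changed, then it deviates from its mean by at least $a$ with probability at most $2\exp(-2a^2/(mb^2))$.

Let $t\ge1$. Each entry of $N^2(A(\pi)-A(g_0))$ depends on at most $4tN$ of the vectors $\xi$. Each $\xi$ occurs in at most $4|G|$ summands, and each summand has norm at most $2\dim\V$. Applying the inequality to every entry shows that
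\[
\norm{A(\pi)-A(g_0)-\E[A(\pi)-A(g_0)]}\le\frac{\zeta'}{2}\cdot\frac tN
\]
fails with probability at most $C_1e^{-C_2tN}$, for constants $C_1,C_2>0$. At most $|G|N^{2t}$ permutations have a given value of $t$, and
\[
\sum_{t\ge1}|G|N^{2t}\,C_1e^{-C_2tN}\to0\qquad(\ell\to\infty).
\]
Together with \eqref{eq:mean}, this shows that with probability tending to one,
\begin{equation}\label{eq:uniform}
\norm{A(\pi)-A(g_0)-(\Gamma(\pi)-g_0)}\le\zeta'\Delta(\pi)\qquad\text{for all }\pi.
\end{equation}
For $t=0$, both sides vanish.

\medskip\noindent
\emph{Step 4 -- Normalization.} The map $\Sigma=\Psi^{\mathsf T}\Psi$ is a sum of at most $N^2$ independent terms of norm $O(N^{-2})$, and its mean is $(1-1/\ell)\Id$. So $\Sigma\to\Id$ in probability. For large $\ell$, fix an outcome that satisfies \eqref{eq:uniform} and $\norm{\Sigma^{-1/2}-\Id}\le\zeta'$.

Since $\Sigma$ commutes with $G$, the isometry $\Phi=\Psi\Sigma^{-1/2}$ satisfies $\Phi g=g\Phi$, and
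\[
\Phi^{\mathsf T}\pi\Phi-g_0=\Sigma^{-1/2}\bigl(A(\pi)-A(g_0)\bigr)\Sigma^{-1/2}.
\]
By \eqref{eq:uniform}, replacing the middle factor by $\Gamma(\pi)-g_0$ changes the right side by at most $4\zeta'\Delta(\pi)$. By \eqref{eq:mean}, then dropping the outer factors changes it by at most $3\zeta'\cdot4\Delta(\pi)$. The total error is at most $16\zeta'\Delta(\pi)\le\zeta\Delta(\pi)$. \qed

\bigskip

From now on, fix $\ell$ and $\Phi$ as in Lemma \ref{lem:embed} with $\zeta=\eta/4$.

\begin{proposition}\label{prop:rigid}
For all $m\le k$, all $z\in\W^m$, and all permutations $\pi_1,\ldots,\pi_m$ of $\Omega$,
\begin{equation}\label{eq:rigid}
\Norm{\sum_{i=1}^m\pi_i\Phi z_i}^2\le\mu(z)-\frac\eta2\sum_{i<j}\Delta_H(\pi_i^{-1}\pi_j)\norm{z_i}\norm{z_j}.
\end{equation}
In particular, if all $z_i$ are non-zero and the matrices $\pi_i\Phi z_i$ are jointly aligned, then $\pi_i^{-1}\pi_j\in H$ for all $i,j$.
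\end{proposition}

\proof Draw two nodes $\omega,\omega'$ independently and uniformly. Put $\omega_i=\pi_i^{-1}\omega$, $\omega_i'=\pi_i^{-1}\omega'$, and $g_i=\bar\omega_i^{-1}$. Write $i\sim j$ if $(\omega_i,\omega_i')=(g\omega_j,g\omega_j')$ for some $g\in G$. This is an equivalence relation. For a given $g$, the stated equality has probability $p_g(\pi_i^{-1}\pi_j)^2$, and it implies $g=g_i^{-1}g_j$. Therefore
\[
\sum_{i,j}\inner{z_i,\Gamma(\pi_i^{-1}\pi_j)z_j}=\E\sum_C\Norm{\sum_{i\in C}g_iz_i}^2,
\]
where $C$ runs through the classes of $\sim$.

Apply Lemma \ref{lem:local} within each class, and then Lemma \ref{lem:split}. Every pair $i<j$ contributes a loss of at least $\eta\norm{z_i}\norm{z_j}$, unless $i\sim j$ and $g_i^{-1}g_j\in H$. That exception has probability $1-\Delta_H(\pi_i^{-1}\pi_j)$. Hence
\[
\sum_{i,j}\inner{z_i,\Gamma(\pi_i^{-1}\pi_j)z_j}\le\mu(z)-\eta\sum_{i<j}\Delta_H(\pi_i^{-1}\pi_j)\norm{z_i}\norm{z_j}.
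\]
By Lemma \ref{lem:embed} and \eqref{eq:defect}, the left side differs from $\norm{\sum_i\pi_i\Phi z_i}^2$ by at most $2\zeta=\eta/2$ times the sum on the right. This proves \eqref{eq:rigid}.

The value $\mu(z)$ is attained by permutations from $H$, because $\Phi$ is an isometry that commutes with $H$. So the sum in \eqref{eq:rigid} vanishes for jointly aligned matrices, and \eqref{eq:defect} gives the last claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $\S{U}=\Phi(\W)$, let $\S{K}$ be the set of graphs represented in $\S{U}$, and let $X_i$ be represented by $\Phi x_i$. The set $\S{K}$ is closed, because its representations form a finite union of subspaces. Since $\S{U}$ is invariant under $H$, Proposition \ref{prop:rigid} yields the following property, in which zero matrices can simply be omitted:
\begin{enumerate}
\item[($*$)] Let $m\le k$, and let $\vec Y_1,\ldots,\vec Y_m$ be jointly aligned representations of graphs from $\S{K}$. If one non-zero $\vec Y_i$ lies in $\pi\S{U}$ for a permutation $\pi$, then all of them lie in $\pi\S{U}$.
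\end{enumerate}

\noindent\emph{Assertion 1.} A sample mean of at most $k$ graphs from $\S{K}$ is represented by an average of jointly aligned representations. By ($*$), it lies in $\S{K}$. Next, let $Y,Z\in\S{K}$ and $\delta(Y,M)+\delta(M,Z)=\delta(Y,Z)$. Choose $\vec M\in M$ and representations $\vec Y,\vec Z$ closest to $\vec M$. Then
\[
\delta(Y,Z)\le\norm{\vec Y-\vec Z}\le\norm{\vec Y-\vec M}+\norm{\vec M-\vec Z}=\delta(Y,Z).
\]
So $\vec Y$ and $\vec Z$ are jointly aligned, and $\vec M$ lies on the segment between them. Again ($*$) gives $M\in\S{K}$.

\medskip\noindent\emph{Assertion 2.} The initial matrix lies in $\pi\S{U}$ for some $\pi$. Combination steps stay in this subspace. Alignment steps stay in it by ($*$), because the reference is non-zero.

\medskip\noindent\emph{Assertion 3.} Let $M$ be represented by $\Phi z$ with $z\in\W$. For each $i$, there is $h_i\in H$ with $\delta(X_i,M)=\norm{h_ix_i-z}$. This follows from Proposition \ref{prop:rigid} with $m=2$ if $z\neq0$, and is trivial otherwise. By \eqref{eq:variance} and Lemma \ref{lem:global},
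\[
F_n(M)\ge n-\frac1n\,\mu(x_1,\ldots,x_n)\ge(n-1)(1-c^2)\Bigl(1+\Bigl(1-\frac1n\Bigr)\beta c^2\Bigr).
\]
In particular, $F_n(X_1)>0$. So the sample graphs are not all equal, and $V_n>0$.

On the other hand, the representations $a_i^{-1}\Phi x_i=\Phi(a_i^{-1}x_i)$ have norm one and pairwise inner products $r^2$. By \eqref{eq:variance}, their average shows that $V_n\le(n-1)(1-r^2)$. Altogether,
\[
\frac{F_n(M)}{V_n}\ge\frac{1-c^2}{1-r^2}\Bigl(1+\Bigl(1-\frac1n\Bigr)\beta c^2\Bigr).
\]
Choosing first $p$ large and then $r$ close to $c$ gives \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We may assume that some sample graph is non-zero. Call a subspace $\S{U}\subseteq\S{X}$ \emph{saturated} if it has two properties. First, it contains a representation of every sample graph. Second, for every non-zero $\vec R\in\S{U}$ and every set $S$ of at most $k-1$ indices, there are representations $\vec Y_j\in X_j\cap\S{U}$, $j\in S$, such that $\vec R$ and these matrices are jointly aligned.

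\medskip\noindent
\emph{Step 1 -- Reaching a saturated subspace.} Start at a non-zero sample graph and align each of the others to it. If the span of the pool is not saturated, choose $\vec R$ and $S$ that violate the second property, form $\vec R$, and perform the corresponding alignment step. Whichever alignment is returned, the dimension of the span increases. After at most $n+dN^2$ alignment steps in total, the span $\S{U}$ is saturated. It remains to show that $\S{U}$ represents a graph of Fr\'echet value at most $(1+\beta)V_n$.

Let $\vec X_1,\ldots,\vec X_n$ be jointly aligned representations of the sample, with average $\vec M$. Number them so that $n\norm{\vec X_1-\vec M}^2\le V_n$. For every permutation $\pi$, the subspace $\pi\S{U}$ is saturated and represents the same graphs as $\S{U}$. We may therefore assume $\vec X_1\in\S{U}$. Let $P$ be the orthogonal projection onto $\S{U}$, and let $P^\perp=\Id-P$. Then
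\begin{equation}\label{eq:normal}
n\norm{P^\perp\vec M}^2\le V_n .
\end{equation}

\medskip\noindent
\emph{Step 2 -- Duality.} For $|S|\le k-1$, put $\vec X_S=\sum_{j\in S}\vec X_j$. Let $\S{Y}_S$ be the finite set of sums $\sum_{j\in S}\vec Y_j$ with $\vec Y_j\in X_j\cap\S{U}$. Saturation gives $\max_{\vec Y\in\S{Y}_S}\norm{\vec R+\vec Y}\ge\norm{\vec R+\vec X_S}$ for all non-zero $\vec R\in\S{U}$, and by continuity also for $\vec R=0$. Expanding the squares, we obtain
\[
\inf_{\vec R\in\S{U}}\ \max_{\vec Y\in\S{Y}_S}\Bigl(2\inner{\vec R,\vec Y-P\vec X_S}+\norm{\vec Y}^2\Bigr)\ge\norm{\vec X_S}^2 .
\]
The left side is the value of a feasible and bounded linear program. Its dual maximizes $\E\norm{\vec Y}^2$ over the distributions on $\S{Y}_S$ with mean $P\vec X_S$. Hence there is a random element $\vec Y_S$ of $\S{Y}_S$ with
\[
\E\vec Y_S=P\vec X_S,\qquad
\E\norm{\vec Y_S-P\vec X_S}^2\ge\norm{\vec X_S}^2-\norm{P\vec X_S}^2=\norm{P^\perp\vec X_S}^2 .
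\]

\medskip\noindent
\emph{Step 3 -- A random star.} Partition $\{2,\ldots,n\}$ into $q$ sets of size $k-1$ and, if $s>0$, one set of size $s$. Draw $\vec Y_S$ independently for the sets $S$ of the partition, and put $\vec Z=\vec X_1+\sum_S\vec Y_S$. Then $\E\vec Z=nP\vec M$, and independence gives
\[
\E\norm{\vec Z}^2\ge n^2\norm{P\vec M}^2+\sum_S\norm{P^\perp\vec X_S}^2 .
\]
Now also choose the partition uniformly at random. Since $P^\perp\vec X_1=0$, the mean of $P^\perp\vec X_S$ is $\frac{|S|}{n-1}\,nP^\perp\vec M$. By Jensen's inequality and $\sum_S|S|^2=B$,
\[
\E\norm{\vec Z}^2\ge n^2\norm{P\vec M}^2+(1-\beta)n^2\norm{P^\perp\vec M}^2=n^2\norm{\vec M}^2-\beta n^2\norm{P^\perp\vec M}^2 .
\]
Fix an outcome for which $\norm{\vec Z}^2$ is at least this large. The matrix $\vec Z/n\in\S{U}$ is an average of representations of $X_1,\ldots,X_n$. By \eqref{eq:variance} and \eqref{eq:normal}, its Fr\'echet value is at most
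\[
\sum_i\norm{\vec X_i}^2-\frac1n\norm{\vec Z}^2\le V_n+\beta n\norm{P^\perp\vec M}^2\le(1+\beta)V_n .
\]
One combination step adds this matrix to the pool. \qed

\subsection{Proof of Theorem \ref{thm:stable}}\label{app:stable}

Take the sample $X_1,\ldots,X_n$ of Section \ref{app:lower} for $\varepsilon/2$, with $r$ so close to $1$ that $\delta(X_i,X_j)\le\sqrt{2-2r^2}\le1/4$. Let $\vartheta>0$ satisfy
\[
\vartheta\le\min\Bigl(\frac\lambda2,\frac1{12}\Bigr),\qquad 6k^2\vartheta<\frac{\eta\lambda^2}{8N}.
\]
Consider any sample $X_1',\ldots,X_n'$ with $\delta(X_i,X_i')<\vartheta$. Denote its Fr\'echet function by $F_n'$ and its variation by $V_n'$. Choose representations $\vec X_i'$ within distance $\vartheta$ of $\Phi x_i$. Let $\S{C}$ be the convex hull of all matrices $h\vec X_i'$ with $h\in H$ and $1\le i\le n$. Then $\S{C}$ is invariant under $H$, and each of its points lies within distance $\vartheta$ of some $\Phi z$ with $z\in\W$ and $\norm z\le1$.

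We show that, after a common permutation, the pool stays in $\S{C}$. This is clear for the initial matrix and for convex combinations. For an alignment step, let $\vec Y_1,\ldots,\vec Y_m\in\S{C}$ have norm at least $\lambda$, where $m\le k$ and $\vec Y_1$ is the reference. Choose $z_i\in\W$ with $\norm{\vec Y_i-\Phi z_i}\le\vartheta$ and $\lambda/2\le\norm{z_i}\le1$. For all permutations $\pi_i$,
\[
\Bigl|\,\Norm{\sum_i\pi_i\vec Y_i}^2-\Norm{\sum_i\pi_i\Phi z_i}^2\Bigr|\le3k^2\vartheta .
\]
Hence suitable permutations from $H$ make $\norm{\sum_i\pi_i\vec Y_i}^2$ at least $\mu(z)-3k^2\vartheta$. If $\pi_1$ is the identity and some $\pi_j\notin H$, then \eqref{eq:defect} and \eqref{eq:rigid} bound this quantity by $\mu(z)-\eta\lambda^2/(8N)+3k^2\vartheta$, which is smaller. So the step uses only permutations from $H$, and its results lie in $\S{C}$.

Every output $M'$ is therefore within distance $\vartheta$ of some $M\in\S{K}$. The triangle inequality gives
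\[
\sqrt{F_n'(M')}\ge\sqrt{F_n(M)}-2\vartheta\sqrt n,\qquad \bigl|\sqrt{V_n'}-\sqrt{V_n}\bigr|\le\vartheta\sqrt n .
\]
Since $V_n>0$, a sufficiently small $\vartheta$ yields $V_n'>0$ and inequality \eqref{eq:lower} for the perturbed sample.

Finally, MMM forms only convex combinations and never increases the Fr\'echet function. If it starts at a sample graph, every iterate $M'$ satisfies $F_n'(M')\le n(1/4+2\vartheta)^2$. So $M'$ is within distance $1/4+2\vartheta$ of a sample graph, whose norm is at least $1-\vartheta$. The norm of every iterate is thus at least $3/4-3\vartheta\ge1/2\ge\lambda$. \qed

\end{document}
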